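# On the Succinctness of Recurrent Neural Cascades: Three Flip-Flops per Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Neural Cascades (RNCs) are recurrent tanh networks whose neurons depend on one another acyclically. Knorozova and Ronca showed that a neuron can simulate a flip-flop, which has two states. They also showed that three states suffice to simulate a neuron, given positive weights and a function with an identity element. We ask what the third state is worth.

We prove that a neuron is worth at most three flip-flops, and that the constant three is optimal. A noise-tolerant neuron is worth exactly one. The upper bounds allow weights of either sign. For positive weights they extend to every regular function, with no identity element, if the flip-flops may read a bounded window of the input. Finally, $n$ neurons can realise $3^n$ states of a function with an identity element, but only $2^n$ if its automaton is strongly connected. For such automata the third state adds no storage, and yet it still yields the full factor three.

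## 1 Introduction

In a Recurrent Neural Cascade, each neuron reads the input, its own state, and the states of earlier neurons. The architecture goes back to recurrent cascade correlation (Fahlman 1990), which grows a network one neuron at a time. The number of neurons is therefore its basic resource.

Automata theory has a counterpart of this resource. Every star-free language is recognised by a cascade of flip-flops (Krohn and Rhodes 1965; Schützenberger 1965), and one can ask how many flip-flops it takes.

**Succinctness.** Write RNC₊ for RNCs with positive recurrent weights. Knorozova and Ronca (2024a) turn a cascade of $n$ flip-flops into an RNC₊ with $n$ neurons. For functions with an identity element, they turn an RNC₊ with $n$ neurons into a cascade of $n$ three-state semiautomata (2024b). Neither translation can be reversed.

**Example 1 (The third state).** Let $g(x)=\tanh(4x)$. Its fixed points are $-\theta,0,\theta$, where $1/2<\theta<1$. Start a neuron at $\theta$. Let the letter $a$ apply $x\mapsto g(x-\theta)$, and let all other letters apply $g$. After zero, one, or more occurrences of $a$, the neuron is at $\theta$, at $0$, or in $[-1,-\theta]$ respectively. No single flip-flop can tell these cases apart.

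**Example 2 (Counting).** Consider the strings over $\{a,e\}$ with at least $k=3^j$ occurrences of $a$. A ternary counter with an overflow flag recognises them using $j+1$ three-state components. A flip-flop cascade needs $k$ components, since under a repeated letter its $i$-th bit is constant from step $i$ on. By Theorem 2 below, an RNC needs at least $k/3$ neurons. So three-state cascades can underestimate the number of neurons exponentially.

**Our contribution.** We determine the exchange rate between neurons and flip-flops. For functions with an identity element we show the following.

- Any $n$ neurons can be replaced by $3n$ flip-flops, whatever the signs of the weights.
- There are languages for which $3n-O(\sqrt n)$ flip-flops are necessary.
- The least number of neurons in a noise-tolerant RNC equals the least number of flip-flops.
- The known bound of $3^n$ states is attained, but it drops to $2^n$ for strongly connected automata.

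We also remove the identity element from the upper bounds. For positive weights, regularity alone suffices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The prefixes of a vector $x$ of lengths $i$ and $i-1$ are $x_{\le i}$ and $x_{<i}$. All alphabets are finite.

### 2.1 Automata

The *residuals* of $F:\Sigma^*\to\Gamma$ are the functions $F_v:z\mapsto F(vz)$. They form the state set $Q$ of the *canonical automaton* of $F$, with transitions $F_v\cdot\sigma=F_{v\sigma}$. The function is *regular* if $Q$ is finite. A letter is an *identity element* if it fixes every state. A *sink component* is a strongly connected set of states that no transition leaves. Languages are identified with their indicator functions.

### 2.2 Flip-Flop Cascades

A map $h$ between subsets of $\mathbb R^n$ is a *cascade map* if $h(x)_i$ depends only on $x_{\le i}$, and is nondecreasing in $x_i$ for fixed $x_{<i}$. Cascade maps are closed under composition and pointwise limits.

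A *cascade of $m$ flip-flops* is an automaton on $\{0,1\}^m$ whose letters act as cascade maps. Thus each bit is kept, set, or reset, according to the letter and the earlier bits. The output is any function of the state. We write $\operatorname{ff}(F)$ for the least number of flip-flops that implement $F$.

A cascade *with window $\ell$* may also read the last $\ell$ letters, or the whole input if it is shorter, both to choose its cascade map and to produce its output. We write $\operatorname{ff}^*(F)$ for the least number of flip-flops when any finite window is allowed.

**Proposition 1.** *If $F$ has an identity element $e$, then $\operatorname{ff}^*(F)=\operatorname{ff}(F)$.*

*Proof.* Given a cascade with window $\ell$, start in the state reached by $e^\ell$. Let $\sigma$ act as $\sigma e^\ell$ does after $e^\ell$, and evaluate outputs with window $e^\ell$. ∎

We use the Krohn–Rhodes theorem in the following form. If no string induces a cycle of length at least two on the states of a finite semiautomaton, then the semiautomaton is a homomorphic image of a subsemiautomaton of a flip-flop cascade.

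### 2.3 Recurrent Neural Cascades

An *RNC with $n$ neurons* has an initial state $x^{\rm init}\in\mathbb R^n$ and, for each letter $\sigma$, a map
$$f_\sigma(x)_i=\tanh\big(w_ix_i+\beta_i(\sigma,x_{<i})\big).$$
Here $\beta_i$ is a feedforward network, and letters are one-hot encoded. It is an RNC₊ if all $w_i>0$. We write $f_v$ for the map induced by a string $v$.

Our upper bounds use only continuity of the $\beta_i$. Our constructions use only affine functions and uniform approximation on compact sets (Hornik 1991).

## 3 Succinctness of RNCs

### 3.1 Setting

**Definition 1.** An RNC *implements* $F$ if the sets $\{f_v(x^{\rm init}):F(v)=c\}$, for $c\in\Gamma$, have pairwise disjoint closures. It is *noise-tolerant* if, for some $\eta>0$, this still holds when the sets include all runs in which arbitrary numbers from $[-\eta,\eta]$ are added to the $\beta_i$ at every step.

Equivalently, a feedforward output function reads off $F$ with a positive margin. The closures are implicit in (Knorozova and Ronca 2024b), where the proof applies continuity at limits of reachable states. They cannot be dropped. The window neuron of Proposition 2 gives each string its own isolated state, so every $F$ is continuous on its reachable states.

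### 3.2 Existing Results

**Theorem 1 (Knorozova and Ronca 2024b).** *If an RNC₊ with $n$ neurons implements a function with an identity element, then so does a cascade of $n$ three-state semiautomata. In particular, $|Q|\le3^n$.*

In the other direction we adapt the construction of (Knorozova and Ronca 2024a), adding noise and windows.

**Proposition 2.** *A cascade of $m$ flip-flops can be replaced by a noise-tolerant RNC₊ with $m$ neurons, or with $m+1$ neurons if it has a window.*

*Proof.* A *flip-flop neuron* is $x\mapsto\tanh(4x+c)$ on $[-1,1]$. It is *on* if $x\ge1/2$ and *off* if $x\le-1/2$. Since $\tanh1>1/2$, an input $c\ge-1$ keeps it on, and $c\le1$ keeps it off. From any state, $c\ge5$ turns it on and $c\le-5$ turns it off.

So the nominal inputs $0,6,-6$ keep, set, and reset, with tolerance $1$. They are prescribed on disjoint closed sets of states of the earlier neurons. Extend them continuously and approximate within $1/2$. This leaves $1/2$ for noise.

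For a window $\ell$, prepend a neuron $y\mapsto\tanh(\varepsilon y+c_\sigma)$ with initial state $1$. Take distinct $c_\sigma$ and small $\varepsilon>0$, so that different letters map $[-1,1]$ to disjoint intervals. By injectivity, the images of $[-1,1]$ under strings of length $\ell$ and the images of $1$ under shorter strings are pairwise disjoint compact sets. They have disjoint closed neighbourhoods, and under small noise the neuron stays in the one belonging to the current window. ∎

### 3.3 Our Results

Our upper bounds hold under the following hypothesis.

> **(∗)** An RNC with $n$ neurons implements $F$, and either (i) its weights are positive and $F$ is regular, or (ii) $F$ has an identity element $e$.

**Theorem 2.** *Under (∗), $F$ is regular and $\operatorname{ff}^*(F)\le3n$. If the RNC is noise-tolerant, then $\operatorname{ff}^*(F)\le n$.*

In particular, given an identity element, negative weights yield only star-free languages. Our main result is that the constant three cannot be lowered.

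**Theorem 3.** *For every $k\ge1$ there is a language $\mathcal L$ that is recognised by an RNC₊ with $k^2+O(k)$ neurons and satisfies $\operatorname{ff}(\mathcal L)\ge3k^2$. It has an identity element, and its canonical automaton is strongly connected.*

The next theorem shows that this saving does not come from storing three values per neuron.

**Theorem 4.** *Under (∗), every nonempty string fixes at most $3^n$ states of the canonical automaton, and at most $2^n$ states of any sink component. For every $n$, each bound is attained by the identity element of some language.*

Theorems 2 and 3, together with Propositions 1 and 2, give the price of noise tolerance.

**Corollary 1.** *For a function $F$ with an identity element, the least number of neurons in a noise-tolerant RNC is exactly $\operatorname{ff}(F)$. Every RNC₊ with $n$ neurons that implements a regular function can be replaced by a noise-tolerant one with at most $3n+1$ neurons, and the factor three is optimal.*

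Section 4 proves Theorems 2 and 4. Section 5 proves Theorem 3.

## 4 Proofs of Theorems 2 and 4

### 4.1 Context

Assume (∗). Let $K$ be the closure of the set of reachable states. For a noise-tolerant network, we include the states reached with noise. Every $f_\sigma$ maps $K$ into itself. There is a continuous $\lambda:K\to\Gamma$ with value $F(v)$ at every state reached by $v$.

For $x\in K$, let $\psi(x)$ be the function $z\mapsto\lambda(f_z(x))$. The map $\psi$ is continuous for pointwise convergence, and $\psi(x)=F_v$ whenever $v$ reaches $x$.

In case (ii), $\psi\circ f_e=\psi$ holds on reachable states, and hence on $K$. Keeping $K$ and $\psi$, we then replace every $f_\sigma$ by $f_\sigma\circ f_e$.

In both cases, for a nonempty string $u$ and fixed $x_{<i}$, the *fibre map* $x_i\mapsto f_u(x)_i$ is now nondecreasing. It is a composition of maps $\xi\mapsto\tanh(w_i\xi+c)$ whose constants $c$ depend continuously on $x_{<i}$. In particular, $f_u$ is a cascade map.

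### 4.2 Analysis of Tanh Dynamics

Call a fixed point of a fibre map $\gamma$ *unstable* if $\gamma'\ge1$ there, and *repelling* if $\gamma'>1$. We use the same words for the coordinates of a fixed point of $f_u$.

**Lemma 1.** *A fibre map has at most three fixed points, and at most one is unstable. If it has three, the middle one is repelling.*

*Proof.* If $w_i=0$, the map is constant. Otherwise $\gamma'>0$. Consider the Schwarzian derivative $S\gamma=\gamma'''/\gamma'-\frac32(\gamma''/\gamma')^2$. Each factor of $\gamma$ has Schwarzian $-2w_i^2$. The chain rule $S(a\circ b)=(Sa\circ b)\,b'^2+Sb$ gives $S\gamma<0$. Hence
$$\big((\gamma')^{-1/2}\big)''=-\tfrac12\,(\gamma')^{-1/2}\,S\gamma>0 .$$
So $\gamma'=1$ has at most two solutions, and $\gamma'>1$ strictly between any two points where $\gamma'\ge1$. All three claims follow, since strictly between any two fixed points there is a point with $\gamma'=1$. ∎

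### 4.3 Convergence Results

Part (a) of the next lemma extends the convergence result of Knorozova and Ronca from letters to strings.

**Lemma 2.** *Let $u$ be a nonempty string.*

*(a) For every $x$, the limit $E_u(x)=\lim_t f_u^t(x)$ exists and is fixed by $f_u$.*

*(b) If $x$ and $y$ first differ at coordinate $i$ and $E_u(x)=E_u(y)$, then coordinate $i$ of this limit is not repelling.*

*(c) Every fixed point $p$ has a neighbourhood $U$ with the following property. If $x\in U$ and $E_u(x)$ first differs from $p$ at coordinate $i$, then $p_i$ is unstable.*

*Proof.* Let $\gamma_t$ be the fibre map applied to coordinate $i$ at step $t$ of the orbit of $x$.

(a) By induction, the first $i-1$ coordinates converge. So $\gamma_t$ converges to a fibre map $\gamma$, locally uniformly and with its derivative. If coordinate $i$ does not converge, choose $c$ strictly between its lower and upper limits with $\gamma(c)\neq c$. Say $\gamma(c)>c$, the other case being symmetric. Then $\gamma_t(c)>c$ for all large $t$. By monotonicity the coordinate eventually stays above $c$, a contradiction. The limit is fixed by continuity.

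(b) The same maps $\gamma_t$ act on both orbits. If the limit were repelling, then $w_i\ne0$ and every $\gamma_t$ would be injective. The difference of the two $i$-th coordinates would be nonzero and eventually growing in absolute value. But it tends to zero.

(c) We show by induction on $i$ that for each $\varepsilon>0$, if $x$ is close enough to $p$ and $E_u(x)_{\le i}=p_{\le i}$, then the first $i$ coordinates of the orbit always stay within $\varepsilon$ of $p_{\le i}$.

Let $\gamma$ be the fibre map over $p_{<i}$. Shrink $\varepsilon$ so that $p_i$ is its only fixed point in $I=[p_i-\varepsilon,p_i+\varepsilon]$. Take $x$ close to $p$ with $E_u(x)_{<i}=p_{<i}$. Then $x_i\in I$, and by induction every $\gamma_t$ moves each endpoint of $I$ in the same direction as $\gamma$ does. By monotonicity, an endpoint can be crossed only in that direction. So a coordinate that leaves $I$ never returns, which completes the induction.

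If $p_i$ is not unstable, both endpoints move inwards. The coordinate then stays in $I$ and converges to $p_i$. This proves (c). ∎

Call a subset of $\mathbb R^n$ *$d$-ary* if every prefix has at most $d$ continuations by one coordinate. By Lemma 1, the set $P_u=E_u(K)\subseteq K$ is ternary. The map $E_u$ is a cascade map.

In case (ii), continuity gives $\psi\circ E_e=\psi$, so $Q$ is finite. Thus in both cases $\psi$ is a locally constant map from $K$ onto $Q$, and
$$\psi(f_v(x))=\psi(x)\cdot v,\qquad \psi(E_u(x))=\psi(x)\ \text{ if $u$ fixes }\psi(x).\tag{1}$$
For a noise-tolerant network, the perturbed maps also preserve $K$ and satisfy the first equation, by density.

### 4.4 Construction of the Flip-Flop Cascade

We prove Theorem 2. The idea is to find frequent positions where a string can be repeated forever without changing the state of the automaton.

**Cuts.** Let $N$ exceed the number of transformations of $Q$. Call a string $v$ of length $N$ *absorbing* if $v$ and $vu$ induce the same transformation for some nonempty $u$, and fix one such $u=u(v)$. A position $t\ge N$ of the input is a *cut* if the $N$ letters ending at $t$ form an absorbing string $v$. The *set* of this cut is $P_{u(v)}$. Position $0$ is also a cut, with set $\{x^{\rm init}\}$.

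For $t_0\ge N$, one of the positions $t_0+1,\dots,t_0+N$ is a cut. Indeed, two of the $N$ strings $\sigma_{t_0+1}\cdots\sigma_t$ induce the same transformation. The shorter one therefore absorbs a nonempty string, and so does every string that ends with it.

**Simulation.** We store a point $x$ in the set of the latest cut, such that $\psi(x)$ is the state of the automaton at that cut. Between cuts, $x$ does not change. If the next cut comes after the letters $z$ and has absorbing string $v$, we replace $x$ by $E_{u(v)}(f_z(x))$. The string $u(v)$ fixes the current state of the automaton, so (1) preserves the invariant. The output is determined by $x$ and the letters since the latest cut.

A window of length $3N$ shows whether the current position is a cut, the set of the previous cut, and the letters since then. So it determines the map to apply, which is a cascade map between ternary sets.

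Encode each coordinate by its rank among the continuations of its prefix. Every partial nondecreasing map on $[3]$ extends to a total one. We obtain a windowed automaton on $[3]^n$ whose updates are cascade maps.

**Three flip-flops per coordinate.** Represent a coordinate by a two-element subset of $[3]$ that contains it, followed by one bit saying whether it is the lower or the upper element. The subset takes two bits, and we let the fourth code denote any of the three subsets.

The window and the earlier coordinates determine a nondecreasing map $\gamma:[3]\to[3]$. If $\gamma$ is the identity, keep all three bits. Otherwise $\gamma$ is not surjective, and we overwrite the subset with one containing the image of $\gamma$. The last bit then undergoes a nondecreasing map determined by $\gamma$ and the old subset. This is a flip-flop cascade, so $\operatorname{ff}^*(F)\le3n$.

**Noise.** Let $W_u$ be the set of $x$ such that $E_u(x)$ has a repelling coordinate. If $p_i$ is repelling, then by Lemma 2(b) the Borel set $E_u^{-1}(p)$ meets each line parallel to axis $i$ at most once. So $W_u$ has measure zero.

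At each cut, perturb the last step of $f_z$ by a vector $b\in[-\eta,\eta]^n$. For fixed $x$, the resulting state depends diffeomorphically on $b$. Hence almost every $b$ sends all the finitely many points in the set of the previous cut outside $W_{u(v)}$. Fix one such $b$ for each window.

The simulation now enters only points without repelling coordinates. By Lemma 1 these form binary sets, so the rank encoding is itself a cascade of $n$ flip-flops. ∎

**Remark 1.** With an identity element, generic biases have the same effect as noise. Fix $f_e$, and add a constant to each $\beta_i(\sigma,\cdot)$ with $\sigma\ne e$. For almost all constants and initial states, $W_e$ contains neither the initial state nor any $f_\sigma(p)$ with $\sigma\ne e$ and $p$ fixed by $f_e$. If such a network implements $F$ with identity element $e$, then the maps $E_e\circ f_\sigma$ show that $\operatorname{ff}(F)\le n$.

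### 4.5 Counting States

We prove Theorem 4. Fix $u$, and write $E=E_u$ and $P=P_u$. By (1), every state fixed by $u$ lies in $\psi(P)$, and $|P|\le3^n$.

Let $R$ be a sink component containing a state fixed by $u$. Let $T$ be the set of maps $P\to P$ that are pointwise limits of maps $f_v$ restricted to $P$. They are cascade maps, and they include every $E\circ f_v$. Since each $f_v$ is continuous, $T$ is closed under composition.

As $\psi$ is locally constant, $P\cap\psi^{-1}(R)$ is $T$-invariant. Let $M$ be a minimal nonempty $T$-invariant subset of it. Then $T$ acts transitively on $M$. By (1), every state of $R$ fixed by $u$ lies in $\psi(M)$.

*Any two points $x,y\in M$ are merged by some map in $T$.* Suppose they first differ at $i$, and take $h\in T$ with $h(x)=y$. Then $h$ fixes their common prefix. So the sequence $h^t(x)_i$ is monotone, and hence eventually constant. For large $t$, the points $h^t(x)$ and $h^t(y)=h^{t+1}(x)$ agree up to coordinate $i$. Repeating the argument merges them.

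For each $q\in R$ fixed by $u$, choose a representative $p\in M$ with $\psi(p)=q$. Choose it so that the indicator vector of its unstable coordinates is lexicographically least.

*If $p_i$ is repelling, then no $x\in M$ first differs from $p$ at $i$.* Suppose that some $x$ does. By merging and transitivity, a map in $T$ sends both $x$ and $p$ to $p$. So there is a string $v$ such that $f_v(x)$ and $f_v(p)$ lie in the neighbourhood of Lemma 2(c) and have $\psi$-value $q$. These two points still first differ at $i$, because $w_i\ne0$.

By Lemma 2(b), $E$ sends one of them to some $p'\ne p$. We have $p'\in M$ and $\psi(p')=q$. At the first coordinate where $p'$ and $p$ differ, $p$ is unstable by Lemma 2(c), and so $p'$ is not, by Lemma 1. This contradicts the choice of $p$.

If a prefix had three continuations among the representatives, the middle one would be repelling, which we have just excluded. So the representatives form a binary set, and there are at most $2^n$ of them.

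For tightness, $n$ copies of Example 1 recognise the strings over $\{e,a_1,\dots,a_n\}$ in which every $a_i$ occurs at least twice. This language has $3^n$ residuals. Next take $n$ flip-flops, each with its own set and reset letters, together with an identity element. The language "all bits are set" has a strongly connected canonical automaton with $2^n$ states. ∎

## 5 Proof of Theorem 3

We first describe a task that takes one neuron but three flip-flops, provided that some inputs are excluded. Detecting those inputs costs further neurons. We therefore arrange many copies of the task so that they share one detector.

### 5.1 The Register

The *register* is the following semiautomaton with seven states.

| letter | 1 | 2 | 3 | 4 | L | H | ⊥ | shift |
|---|---|---|---|---|---|---|---|---|
| down | 1 | 1 | 2 | 3 | ⊥ | ⊥ | ⊥ | $-\theta$ |
| up | 2 | 3 | 4 | 4 | ⊥ | ⊥ | ⊥ | $\theta$ |
| hi | L | ⊥ | H | H | L | H | ⊥ | $1/4$ |
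| lo | L | L | ⊥ | H | L | H | ⊥ | $-1/4$ |
| top | 4 | 4 | 4 | 4 | 4 | 4 | 4 | $2$ |

A *register neuron* applies $x\mapsto g(x+\text{shift})$, with $g$ and $\theta$ as in Example 1. Define the intervals
$$I_1=[-1,-\theta],\quad I_2=[-\theta,0],\quad I_3=[0,\theta],\quad I_4=[\theta,1],$$
$$I_{\rm L}=[-1,-\tfrac12],\quad I_{\rm H}=[\tfrac12,1],\quad I_\bot=[-1,1].$$
Every letter $\sigma$ maps $I_q$ into $I_{q\cdot\sigma}$, and shift $0$ maps every $I_q$ into itself. This holds because $g$ is odd and increasing, $g(\theta)=\theta>1/2$, and $g(1/4)>1/2$.

No string induces a nontrivial cycle on the register. A string containing top is constant. Any other string containing hi or lo maps into $\{\mathrm L,\mathrm H,\bot\}$, where each state is fixed or sent to $\bot$. The remaining nonempty strings are monotone on $[4]$ and send the other states to $\bot$. By the Krohn–Rhodes theorem, a cascade with some constant number $c_0$ of flip-flops simulates the register.

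A cascade *resolves* a register, both started in given states, if strings leading the register to L and to H never lead the cascade to the same state.

**Lemma 3.** *Suppose a flip-flop cascade resolves a register, and let $Y$ be its set of reachable states. Then there are $y\in Y$ and three positions, at each of which some element of $Y$ first differs from $y$.*

*Proof.* Say that $x\in Y$ *carries* $q$ if some string leads the cascade to $x$ and the register to $q$. Applying hi shows that no state carries 3 together with 1 or L. Applying lo shows that no state carries 2 together with 4 or H.

Suppose the claim fails. The first position that is not constant on $Y$ splits $Y$ into two blocks, each with at most two elements. Every letter either maps both blocks into themselves or maps all of $Y$ into one block. A cascade map cannot swap two points, so it is idempotent on any block that it maps into itself.

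Let $x$ carry 4. If down preserved both blocks, then $x\cdot\mathrm{down}=x\cdot\mathrm{down}^3$ would carry 3 and 1. So down maps $Y$ into one block $B$. The state $b=x\cdot\mathrm{down}$ carries 3, and the state $a=x\cdot\mathrm{down}^2=x\cdot\mathrm{down}^3$ carries 1 and 2. Thus $B=\{a,b\}$. Symmetrically, up maps $Y$ into a block $B'=\{a',b'\}$, where $a'$ carries 3 and 4, and $b'$ carries 2.

The state $a'\cdot\mathrm{down}\in B$ carries 2 and 3, so it is $b$. Symmetrically, $b'$ carries 2 and 3. Both elements of $B$ carry 2 while $a'$ carries 4, so $B'\ne B$. Hence $Y=\{a,b,b',a'\}$. All its elements except $a$ carry 3, and all except $a'$ carry 2.

Now $a\cdot\mathrm{hi}$ carries L, so it is $a$. And $b\cdot\mathrm{hi}$ carries H, so it is $a'$. Thus hi sends the two elements of $B$ to different blocks, a contradiction. ∎

These three flip-flops cannot be shared with an independent task.

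**Lemma 4.** *Suppose a flip-flop cascade resolves a register, and also reads an alphabet $\Delta$ that the register ignores. Then, from some reachable state, three flip-flops stay constant under all strings over $\Delta$.*

*Proof.* Choose $z\in\Delta^*$ whose image $P=\{0,1\}^m\cdot z$ has the fewest prefixes, counted over all lengths. By minimality, every $v\in\Delta^*$ acts injectively on the prefixes of $P$ of each length.

Read $z$ at the start and after every register letter. This gives a cascade that resolves the register and stays in $P$. Take $y$ as in Lemma 3, and suppose that $y'\in P$ first differs from $y$ at $i$. Over the prefix $y_{<i}$, every $v\in\Delta^*$ induces a nondecreasing and injective map on bit $i$. This map is the identity, so $(y\cdot v)_i=y_i$. ∎

### 5.2 The Languages

The language $\mathcal L_{r,s}$ describes a walk through $s$ rooms with $r$ registers each. The letters of room $j$ are $\mathrm{door}_j$, $\mathrm{back}_j$, and five letters for each of its registers. There is also an identity element $e$.

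The configurations of room $j\in[s]$ are $(j,\mathrm{jam})$ and the pairs $(j,q)$, where $q$ lists $r$ register states. The *entrance* of room $j$ is $(j,\bot^r)$. Room $s+1$ has a single configuration, the *goal*, which is also its entrance. We start at the entrance of room 1 and accept at the goal. The transitions are as follows.

- In $(j,q)$, a register letter of room $j$ acts on its register.
- In $(j,q)$, the letter $\mathrm{door}_j$ *opens* if $q=\mathrm H^r$, and leads to the entrance of room $j+1$. It *fails* for any other $q\in\{\mathrm L,\mathrm H\}^r$, and leads to the entrance of room $j$. Otherwise it leads to $(j,\mathrm{jam})$.
- From any configuration of a room $j'\ge j$, the letter $\mathrm{back}_j$ leads to the entrance of room $j$.
- In all other cases the configuration is unchanged.

Because of $\mathrm{back}_1$, the canonical automaton is strongly connected. We show that $rs+2s+c_0r$ neurons suffice and that $3rs$ flip-flops are necessary. Taking $r=s=k$ proves the theorem.

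### 5.3 Construction of the Network

The network consists of the following parts, in order:

1. a register neuron $x_{j,i}$ for each register $i$ of each room $j$, with shift $0$ on all letters but its own five;
2. door flags $D_1,\dots,D_s$;
3. a *checker* of $c_0r$ flip-flop neurons, which simulates $r$ registers;
4. jam flags $J_1,\dots,J_s$.

The flags are flip-flop neurons, and we regard $D_0$ as always on. Room $j$ is *active* if $D_{j-1}$ is on and $D_j$ is off. It is *inactive* if $D_{j-1}$ is off or $D_j$ is on. We prescribe the following nominal inputs.

- On $\mathrm{door}_j$, the flag $D_j$ receives $6$ if $D_{j-1}$ and all $x_{j,i}$ are at least $1/2$. It receives $0$ if one of them is at most $-1/2$.
- On $\mathrm{door}_j$, the flag $J_j$ receives $6$ if room $j$ is active and the checker encodes some $q\notin\{\mathrm L,\mathrm H\}^r$. It receives $0$ if the room is inactive or the checker encodes some $q\in\{\mathrm L,\mathrm H\}^r$.
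- On $\mathrm{back}_j$, all $D_{j'}$ and $J_{j'}$ with $j'\ge j$ receive $-6$. On all its remaining letters, a flag receives $0$.
- The checker executes the register letters of an active room. It is forced to a fixed code of $\bot^r$ by the door letter of an active room, and by $\mathrm{back}_j$ when $D_{j-1}$ is on. It is kept on register and door letters of inactive rooms, on $\mathrm{back}_j$ when $D_{j-1}$ is off, and on $e$.

Different values are prescribed on disjoint closed sets, so we can extend and approximate them as in Proposition 2. In the first two items we extend with values in $[0,6]$. Thus only a back letter can turn off a flag that is on.

Start with all flags off, the checker at $\bot^r$, and the register neurons anywhere in $[-1,1]$. We claim the following invariant.

- In $(j,q)$, the flags $D_1,\dots,D_{j-1}$ are on and all other flags are off. The checker encodes $q$, and $x_{j,i}\in I_{q_i}$ for all $i$.
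- In $(j,\mathrm{jam})$, the flags $D_1,\dots,D_{j-1}$ and $J_j$ are on, and $J_1,\dots,J_{j-1}$ are off.
- At the goal, all door flags are on and all jam flags are off.

Register letters of the current room preserve the invariant by Section 5.1, and its door letter does so by the prescribed inputs. At an entrance nothing is required of the register neurons, since $I_\bot=[-1,1]$. Register and door letters of other rooms, and back letters of later rooms, affect no required condition. In $(j,\mathrm{jam})$ the remaining neurons may be in any state. However, $\mathrm{back}_{j'}$ with $j'\le j$ overwrites the checker and all flags from $j'$ on, which restores the invariant. The same holds for such a back letter in $(j,q)$ and at the goal.

On accepted strings, $D_s$ is on and all jam flags are off. On rejected strings, $D_s$ is off or some jam flag is on. These are disjoint closed sets, so the network recognises $\mathcal L_{r,s}$.

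### 5.4 The Lower Bound

It suffices to show $\operatorname{ff}(\mathcal L_{r,s})\ge3r+\operatorname{ff}(\mathcal L_{r,s-1})$ for $s\ge1$. Fix a flip-flop cascade for $\mathcal L_{r,s}$. Let $\Lambda$ be the register letters of room 1. Let $\Delta$ consist of $e$ and all letters of the later rooms.

Consider the graph whose vertices are the pairs $(x,q)$ such that some string leads the cascade to $x$ and the walk to $(1,q)$. Its edges are given by the letters of $\Lambda\cup\Delta$, and by $\mathrm{door}_1$ wherever it fails. Let $Z$ be a sink component of this graph. Call a vertex *opening* or *failing* if $\mathrm{door}_1$ opens or fails there. Both kinds occur in $Z$, since register letters can produce any $q\in\{\mathrm L,\mathrm H\}^r$.

An opening and a failing vertex never have the same cascade state. They are distinguished by $\mathrm{door}_1$ followed by a string over $\Delta$ that crosses the later rooms. Let $i\ge1$ be least such that opening and failing vertices of $Z$ never agree on their first $i$ bits.

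**The first $i$ flip-flops include $3r$ that later rooms cannot use.** Start them at a vertex of $Z$, and read strings over $\Lambda\cup\Delta$. They resolve every register of room 1. Indeed, if two strings leave a register in H and in L, then appending top and hi for each other register gives an opening and a failing vertex.

Apply Lemma 4 to the first register, adding the letters of the other registers to $\Delta$. Move to the resulting state, discard the letters of the first register, and replace the three constant flip-flops by their values. What remains resolves the other registers, so we can repeat. We obtain a vertex $(y,q^*)\in Z$ from which $3r$ of the first $i$ flip-flops stay constant under all strings over $\Delta$. This property depends only on $y_{\le i}$.

**The first $i$ flip-flops cannot remember that the door has opened.** By minimality of $i$, there are an opening vertex $(x,q)$ and a failing vertex $(x',q')$ in $Z$ with $x_{<i}=x'_{<i}$. Necessarily $x_i\ne x'_i$.

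Choose $v$ such that $\mathrm{door}_1v$ labels a cycle of $Z$ at $(x',q')$. This string fixes the prefix $x_{<i}$. Read from $x$, it therefore leaves the first $i$ bits equal to $x_{\le i}$ or to $x'_{\le i}$. Either way they are the first $i$ bits of a vertex of $Z$. Let $v'$ label a path from that vertex to $(y,q^*)$.

Read from $x$, the string $\mathrm{door}_1vv'$ leaves the first $i$ bits equal to $y_{\le i}$. It also takes the walk out of room 1, since the door opens and $\mathrm{back}_1$ does not occur. If $s\ge2$, we append $\mathrm{back}_2\in\Delta$. The walk is now at the entrance of room 2.

From here, over the alphabet $\Delta$, the cascade recognises a copy of $\mathcal L_{r,s-1}$ while $3r$ of its flip-flops stay constant. Replacing them by their values proves the inequality. ∎

## 6 Related Work

The closest work is by Knorozova and Ronca (2024a; 2024b). We take from them the flip-flop neuron, and the idea of classifying states by their limits under a repeated input. Their three-state theorem assumes positive weights and an identity element, and they do not study its tightness. Earlier limitations of cascades are due to Giles et al. (1995).

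Borelli et al. (2025) study hierarchies given by the number of reset components in a cascade. Ronca, Knorozova, and De Giacomo (2023) relate the number of components to sample complexity. For threshold networks with unrestricted connections, neuron counts are studied by Alon, Dewdney, and Ott (1991).

Noise is known to make bounded recurrent networks finite-state (Casey 1996; Maass and Orponen 1998). Dankowiakowski and Ronca (2025) and Nowak, Cotterell, and Boumasmoud (2026) apply algebraic automata theory to recurrent models under robustness or finite arithmetic. Corollary 1 instead measures how many neurons it costs to give up exact computation.

Several of our tools are classical. The use of the Schwarzian derivative follows Singer (1978), and Jäger (2003) uses it to bound the invariant graphs of forced monotone maps by three. The cuts of Section 4.4 adapt the argument behind the delay theorem (Straubing 1985; Tilson 1987). Tracking a pair that contains the current state is one step of the decomposition of Zeiger (1967). The register exploits the fact that compatibility of states in an incompletely specified machine is not transitive (Paull and Unger 1959).

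## 7 Conclusions and Future Work

A tanh neuron in a cascade is worth at most three flip-flops, and asymptotically it can be worth exactly three. The saving needs exactly tuned biases, and it disappears under noise. It does not need extra storage. A neuron near its repelling fixed point can postpone a decision that a flip-flop must make at once.

Several questions remain. We do not know whether the term $O(\sqrt n)$ in the lower bound is necessary. Our alphabets grow with $n$, and we have not determined the optimal constant for a fixed alphabet. Finally, our bounds locate the least number of neurons within a factor three, but leave open whether it can be computed exactly.
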